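# The Critical Batch Size of Gauss-Newton Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton Temporal Difference (GNTD) method of Ke, Zhang and Wen estimates its curvature matrix and its semi-gradient from one batch of $N$ transitions. With damping $\omega$, its analysis uses $N\gtrsim\omega^{-2}$. We determine how far this requirement can be lowered, for i.i.d. on-policy samples and linear features of norm at most one. GNTD is stable on every problem with discount $\gamma$ if and only if
$$N\omega\ \ge\ \frac12\Big(\frac1{\sqrt{1-\gamma^2}}-1\Big).$$
Below this threshold there is a realizable problem on which GNTD diverges, in the mean for every constant step size and almost surely for every small one. If the feature covariance is at least $\lambda_0I$, with $\gamma\ge1/2$ and $\lambda_0+\omega\le1/100$, the critical batch size is
$$\frac{(1-\gamma)^{-1/2}+\log(1+\lambda_0/\omega)}{\lambda_0+\omega}$$
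up to universal constants. For two-layer ReLU networks in the infinite-width limit, the exact threshold on $N\omega$ is half the linear one.

## 1. Introduction

Policy evaluation is a basic step in reinforcement learning, and Temporal Difference (TD) learning is its standard method. TD can diverge with off-policy data [2] or nonlinear function approximation [3]. With on-policy data and linear features, it converges using one transition per iteration [3, 4].

Ke, Zhang and Wen [1] replace the TD step by one damped Gauss-Newton step on the regression problem of Fitted Q-Iteration:
$$\theta^{k+1}=\theta^k-\beta(\hat H^k+\omega I)^{-1}\hat g^k .$$
The curvature matrix $\hat H^k$ and the semi-gradient $\hat g^k$ are averages over the same $N$ transitions. They give sample complexity bounds for linear, neural and smooth approximation. Their proofs make $\hat H^k$ accurate to within $\omega$, which takes $N\gtrsim\omega^{-2}\log d$ in dimension $d$. For squared error $\varepsilon$ they choose $\omega$ of order $\sqrt\varepsilon$, so each batch holds about $1/\varepsilon$ transitions.

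One might hope to use any batch size and compensate with a small step, as for TD. This fails. A Gauss-Newton step gives less weight to samples of high leverage. In regression such a reweighting only moves the limit. With bootstrapping it acts like off-policy sampling, and it can reverse the mean drift. We find the batch size at which this becomes possible.

### 1.1 Contributions

Our results concern policy evaluation with i.i.d. on-policy transitions and features of norm at most one. They do not cover the K-FAC variant in [1].

- We find the exact stability threshold of linear GNTD for every $N$, $\omega$ and $\gamma$ (Theorem 3.1). The divergent examples have reversible dynamics and features that represent every function. We also find the exact threshold for the ReLU networks of [1] in the infinite-width limit (Theorem 3.4).

- Under the covariance assumption of [1], we give a sufficient batch size with no dimension factor. It is optimal up to a universal constant when $\gamma\ge1/2$ and $\lambda_0+\omega\le1/100$. For fixed $\gamma$ and $\lambda_0\le1/4$, we find the sharp constant as $\omega\to0$ (Theorem 3.2).

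- At the sufficient batch size, GNTD with decreasing steps reaches mean squared error $\varepsilon$ on realizable linear problems with $O(\varepsilon^{-1})$ samples. Neither $N$ nor $\omega$ depends on $\varepsilon$ (Theorem 3.3).

### 1.2 Related Work

The effect of state weights on the stability of TD is classical [2, 3, 5]. Least-squares policy evaluation [6] accumulates its curvature matrix over all past data, so the influence of any one sample vanishes. For $N=1$ and $\beta=1$, linear GNTD is implicit TD(0) [7, 8] with step size $1/\omega$. D'Orazio et al. [9] analyze Gauss-Newton steps for monotone problems through a relative error condition, and show that large relative errors can cause divergence.

The closest work concerns least squares. Chung et al. [10] identify the limit of the mean iterate of the damped block method. Goldshlager, Hu and Lin [11] interpret it through an expected weight matrix, which is our operator $W$, and control its condition number through the damping. That number can remain of order $1/\omega$ however large $N$ is, so we compare $W^{-1}$ with its population limit instead. In [12] the same authors identify this matrix as the obstacle to analyzing single-batch natural gradient methods, and avoid it by volume sampling. Nayak et al. [13] study the related coupling bias of other optimizers. I know of no earlier necessary batch size for GNTD.

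The deterministic trial vectors in Lemma 4.2 follow an idea from bounds on Gaussian process learning curves [14]. Lemma 4.1 adapts the randomized Kaczmarz argument [15], and Lemma 4.3 is an angle bound of Kantorovich type. Our dependence on $\lambda_0$ comes from a random trial vector, in which each half of the batch cancels the fluctuation of the other.

## 2. GNTD Learning with a Finite Batch

### 2.1 Preliminaries

Let $\mathcal X$ be the finite set of state-action pairs. The policy $\pi$ induces an irreducible aperiodic transition matrix $P$ with stationary distribution $\mu$. All our examples have a single action. We write $\langle f,g\rangle_\mu=\mathbb E_\mu[fg]$. By Jensen's inequality, $\|Pf\|_\mu\le\|f\|_\mu$.

For a reward $r$ and discount $\gamma\in(0,1)$, put
$$A=I-\gamma P,\qquad Q^\pi=A^{-1}r,\qquad \sigma=\sqrt{1-\gamma^2},\qquad \Lambda_\gamma=\tfrac12(\sigma^{-1}-1).$$
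A linear approximation is $Q(\theta)=\Phi\theta$, where $(\Phi\theta)(x)=\phi(x)^\top\theta$ and $\theta\in\mathbb R^d$. The adjoint of $\Phi$ is $\Phi^*f=\mathbb E_\mu[f\phi]$. Let $\Pi_\mu$ be the orthogonal projection onto the range of $\Phi$.

**Assumption 1.** We have $\|\phi(x)\|\le1$ for all $x$, and $\Sigma:=\Phi^*\Phi\succeq\lambda_0I$ for some $\lambda_0>0$.

This is the linear setting of [1]. Taking traces gives $d\le1/\lambda_0$. We call $(P,r,\phi)$ an *instance*, or a *$\lambda_0$-instance* when $\lambda_0$ is prescribed.

### 2.2 The GNTD Method and Its Stability

Each iteration draws $N$ fresh independent pairs $x_i\sim\mu$, $x_i'\sim P(x_i,\cdot)$. Let $X$ and $X'$ have rows $\phi(x_i)^\top$ and $\phi(x_i')^\top$. Write $f_S=(f(x_i))_{i\le N}$ and
$$\lambda=N\omega>0 .$$
The vector of TD errors is $\delta=(X-\gamma X')\theta-r_S$. Then $\hat H=X^\top X/N$ and $\hat g=X^\top\delta/N$. The update is $\theta^{k+1}=\theta^k-\beta_k\hat d(\theta^k)$, where
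$$\hat d(\theta)=(X^\top X+\lambda I)^{-1}X^\top\delta=X^\top(XX^\top+\lambda I)^{-1}\delta. \tag{2.1}$$
The linear part of $\hat d$ is $B=(X^\top X+\lambda I)^{-1}X^\top(X-\gamma X')$. Put $\bar B=\mathbb EB$. Since $t/(t^2+\lambda)\le1/(2\sqrt\lambda)$,
$$\|\hat d\|\le\frac{\|\delta\|}{2\sqrt\lambda},\qquad \|B\|\le\omega^{-1/2}. \tag{2.2}$$

**Definition 2.1.** An instance is *stable* if $I-\bar B$ has spectral radius below one. It is *divergent* if $r=0$ and $\bar B$ is diagonalizable over $\mathbb R$ with a negative eigenvalue.

A divergent instance is realizable, since $Q^\pi=0$. Call step sizes *admissible* if $0<\beta_k<\sqrt\omega$, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. The next proposition, proved in Appendix A, justifies the terminology.

**Proposition 2.2.**

*(a) On a stable instance, $\mathbb E\hat d$ has a unique zero $\bar\theta$. For every constant step in $(0,1]$ we have $\mathbb E\theta^k\to\bar\theta$. For admissible steps, $\theta^k\to\bar\theta$ almost surely. If $Q^\pi$ lies in the range of $\Phi$, then $Q(\bar\theta)=Q^\pi$.*

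*(b) On a divergent instance, each of the following holds for Lebesgue-almost every $\theta^0$.*

1. *For every constant step, $\|\mathbb E\theta^k\|$ grows exponentially.*
2. *For every sufficiently small constant step, $\|\theta^k\|$ grows exponentially almost surely.*
3. *For any given admissible steps, $\|\theta^k\|\to\infty$ almost surely.*

The shared batch is what makes divergence possible. The matrix $\Phi^*A\Phi$ has a positive definite symmetric part. If $\hat H$ came from an independent batch, the mean matrix would be $\mathbb E[(\hat H+\omega I)^{-1}]\Phi^*A\Phi$. Its eigenvalues have positive real parts for every $N$.

## 3. Stability Results for GNTD Learning

### 3.1 Linear Approximation

We first allow $\lambda_0$ to be arbitrary.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$, $N\ge1$ and $\omega>0$. If $N\omega\ge\Lambda_\gamma$, every instance is stable. If $N\omega<\Lambda_\gamma$, there is a divergent instance in which $P$ is symmetric with positive entries and $\Phi$ is invertible.*

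For example, with $\gamma=0.99$ and $\omega=10^{-3}$, the smallest batch that is stable on every instance has $3045$ transitions. Since $\Phi$ is invertible in the examples, Bellman completeness does not lower the threshold.

A prescribed $\lambda_0$ acts as additional damping. Define $\tau>0$, the effective damping $\Lambda$ and the margin $\Delta$ by
$$\tau+\log\tau=N\omega+\log(N\omega)+\lfloor N/2\rfloor\lambda_0,\qquad \Lambda=\max\{N\omega,\tau/2\},\qquad \Delta=\frac{\Lambda-\Lambda_\gamma}{\Lambda+1}. \tag{3.1}$$
Also put
$$\mathcal N=\frac{(1-\gamma)^{-1/2}+\log(1+\lambda_0/\omega)}{\lambda_0+\omega},\qquad N_\omega=\frac{\log(1/\omega)}{2\log\frac1{1-\lambda_0}} .$$

**Theorem 3.2.**

*(a) If $N\ge6\mathcal N$, then $\Delta\ge1/2$ and every $\lambda_0$-instance is stable.*

*(b) There is a universal $c_0>0$ with the following property. If $\gamma\ge1/2$ and $\lambda_0+\omega\le1/100$, then for every $N\le c_0\mathcal N$ there is a divergent $\lambda_0$-instance.*

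*(c) Fix $\gamma,\eta\in(0,1)$ and $\lambda_0\in(0,1/4]$, and let $\omega$ be sufficiently small. If $N\ge(1+\eta)N_\omega$, every $\lambda_0$-instance is stable. If $N\le(1-\eta)N_\omega$, there is a divergent $\lambda_0$-instance with three states and one feature.*

The two terms of $\mathcal N$ have different causes. The first comes from small differences in leverage on typical batches. The second comes from rare batches that nearly miss a feature direction. With the damping $\omega\asymp\sqrt\varepsilon$ of [1], part (c) shows that the batch size needed for stability is of order $\log(1/\varepsilon)$.

The condition $N\gtrsim\omega^{-2}\log d$ appears in the proofs of [1] but not in its theorem statements. Our examples show that some batch condition is necessary. They do not contradict those theorems when that condition holds.

A positive margin also gives a finite-time bound.

**Theorem 3.3.** *Suppose Assumption 1 holds and $\Delta>0$. Then*
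$$\|Q(\bar\theta)-Q^\pi\|_\mu\le\frac{\|\Pi_\mu Q^\pi-Q^\pi\|_\mu}{\Delta\sqrt{1-\gamma^2}} .$$
*Set*
$$\varrho=\frac{\Delta(1-\gamma)\lambda_0}{\lambda_0+\omega},\qquad k_0=\frac{4(1+1/\omega)}{\varrho\,\Delta(1-\gamma)},\qquad \beta_k=\frac2{\varrho(k+k_0)},$$
*and let $v^2$ be the second moment of one TD error at $\bar\theta$. Then*
$$\mathbb E\|Q(\theta^K)-Q(\bar\theta)\|_\mu^2\le\frac{(1+1/\Lambda)(1+\omega)}{K+k_0}\max\Big\{k_0\|\theta^0-\bar\theta\|^2,\ \frac{2v^2}{\omega\varrho^2}\Big\}.$$

Unlike the high-probability bound in [1], this bound has no additive term in $\omega$ or $N^{-1/2}$. As $N\to\infty$, the approximation factor tends to $1/\sqrt{1-\gamma^2}$, the classical factor whose optimality is studied in [16]. The constant in the $1/K$ rate is not claimed to be optimal.

### 3.2 Neural Network Approximation

Consider the network of [1],
$$Q(x;\theta)=\frac1{\sqrt m}\sum_{l=1}^m b_l\max\{0,\theta_l^\top\varphi(x)\}.$$
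The signs $b_l$ are uniform and are not trained. The initial weights are $\theta_l^0\sim N(0,\nu^2I)$ with $\nu>0$, and all these variables are independent. GNTD uses (2.1) with the network's TD errors and with the gradients $\nabla Q(x_i;\theta^k)$ as the rows of $X$.

**Assumption 2.** The inputs $\varphi(x)$ are nonzero, pairwise non-parallel, and of norm at most one.

**Theorem 3.4.** *Fix $\gamma$, $N$, $\omega$ and admissible steps. If $N\omega\ge\Lambda_\gamma/2$, then for every chain, reward and inputs satisfying Assumption 2, and every $\varepsilon>0$,*
$$\lim_{k\to\infty}\limsup_{m\to\infty}\mathbb P\big(\|Q(\theta^k)-Q^\pi\|_\mu\ge\varepsilon\big)=0 .$$
*If $N\omega<\Lambda_\gamma/2$, there is such a problem on which, for every $C$,*
$$\lim_{k\to\infty}\liminf_{m\to\infty}\mathbb P\big(\|Q(\theta^k)-Q^\pi\|_\mu>C\big)=1 .$$

The width tends to infinity first. Nothing is claimed about $k\to\infty$ at a fixed width.

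### 3.3 Smooth Function Approximation

For smooth classes we obtain a local statement about the mean update.

**Corollary 3.5.** *Let $Q(\cdot)$ be continuously differentiable with $Q(\theta^*)=Q^\pi$. Suppose the gradients $\nabla Q(x;\theta^*)$ have norm at most $L_1$ and second moment matrix at least $\lambda_0I\succ0$. If $N\omega\ge L_1^2\Lambda_\gamma$ or $N\ge6L_1^2\mathcal N$, then $\theta^*$ is a locally attracting fixed point of $\theta\mapsto\theta-\beta\,\mathbb E\hat d(\theta)$ for every $\beta\in(0,1]$.*

## 4. Proof of Section 3

### 4.1 Proof of Theorem 3.1

Define a positive definite operator $W$ on $L^2(\mu)$ by
$$\langle f,Wg\rangle_\mu=\mathbb E\big[f_S^\top(XX^\top+\lambda I)^{-1}g_S\big].$$
Given $x_1,\dots,x_N$, the mean of $\delta$ is $(A(\Phi\theta-Q^\pi))_S$. Therefore (2.1) gives
$$\mathbb E\hat d(\theta)=\Phi^*WA(\Phi\theta-Q^\pi),\qquad \bar B=\Phi^*WA\Phi . \tag{4.1}$$
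We will show that this is exactly a population Gauss-Newton step in a distorted inner product. We begin with a dimension-free resolvent bound.

**Lemma 4.1.** *Let $R_n=(\lambda I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top)^{-1}$. If $n\ge\lfloor N/2\rfloor$, then $\mathbb ER_n\preceq I/\tau$.*

*Proof.* Put $\tau_0=\lambda$, $q_n=\lambda_0/(1+\tau_n)$ and $\tau_{n+1}=\tau_n/(1-q_n)$. We prove $\mathbb ER_n\preceq I/\tau_n$ by induction; the case $n=0$ is an equality. With $\phi=\phi(x_{n+1})$, the Sherman–Morrison formula gives
$$u^\top R_{n+1}u=\min_{t\in\mathbb R}\big\{t^2+(u-t\phi)^\top R_n(u-t\phi)\big\}.$$
Choose $t=\phi^\top u/(1+\tau_n)$, which is independent of $R_n$. Since $\|\phi\|\le1$,
$$\mathbb E\,u^\top R_{n+1}u\le\frac1{\tau_n}\Big(\|u\|^2-\frac{u^\top\Sigma u}{1+\tau_n}\Big)\le\frac{\|u\|^2}{\tau_{n+1}} .$$
Each step increases $\tau_n+\log\tau_n$ by at least $\tau_nq_n+q_n=\lambda_0$. Hence $\tau_n\ge\tau$ for $n\ge\lfloor N/2\rfloor$. ∎

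**Lemma 4.2.** *There is a self-adjoint operator $M$ with $\frac\Lambda{\Lambda+1}I\preceq M\preceq I$ such that*
$$\Phi^*W=G^{-1}\Phi^*M,\qquad G:=\Phi^*M\Phi+\omega I .$$
*Moreover,*
$$M^{-1}\preceq(1+1/\lambda)I-\Phi\Phi^*/\lambda. \tag{4.2}$$

*Proof.* Define $D$ by $W^{-1}=\Phi\Phi^*+\omega D$. The ridge regression identity reads
$$f_S^\top(XX^\top+\lambda I)^{-1}f_S=\min_u\big\{\|u\|^2+\|f_S-Xu\|^2/\lambda\big\}.$$
Restricting to deterministic $u$ and taking expectations gives
$$\langle f,Wf\rangle_\mu\le\min_u\big\{\|u\|^2+\|f-\Phi u\|_\mu^2/\omega\big\}=\langle f,(\Phi\Phi^*+\omega I)^{-1}f\rangle_\mu .$$
Thus $D\succeq I$.

For the reverse bound, every $y\in\mathbb R^N$ satisfies
$$f_S^\top(XX^\top+\lambda I)^{-1}f_S\ge2f_S^\top y-\|X^\top y\|^2-\lambda\|y\|^2 .$$
Fix a function $g$ and take $y=(g_S+a)/N$, where $a$ is random and $\mathbb E[a_i\mid x_i]=0$ for all $i$. Put $\zeta=\sum_i(g(x_i)\phi(x_i)-\Phi^*g)$. The quantities $f_S^\top a$, $g_S^\top a$ and $\zeta+X^\top a$ have mean zero, so
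$$\langle f,Wf\rangle_\mu\ge2\langle f,g\rangle_\mu-\|\Phi^*g\|^2-\omega\|g\|_\mu^2-\frac{\mathcal E}{N^2},\qquad \mathcal E=\mathbb E\big[\|\zeta+X^\top a\|^2+\lambda\|a\|^2\big]. \tag{4.3}$$

First take $a=0$. Then $\mathcal E\le N(\|g\|_\mu^2-\|\Phi^*g\|^2)$. Maximizing over $g$ yields $D\preceq(1+1/\lambda)I-\Phi\Phi^*/\lambda$.

Next split the batch into two parts, each of size at least $\lfloor N/2\rfloor$. For part $j$, let $X_{(j)}$ be its feature matrix, $\zeta_{(j)}$ its contribution to $\zeta$, and $R_{(j)}=(X_{(j)}^\top X_{(j)}+\lambda I)^{-1}$. Take
$$a_{(1)}=-X_{(1)}R_{(1)}\zeta_{(2)},\qquad a_{(2)}=-X_{(2)}R_{(2)}\zeta_{(1)} .$$
The parts are independent and each $\zeta_{(j)}$ is centered, so $\mathbb E[a_i\mid x_i]=0$. We have $\zeta_{(2)}+X_{(1)}^\top a_{(1)}=\lambda R_{(1)}\zeta_{(2)}$, and therefore
$$\|\zeta_{(2)}+X_{(1)}^\top a_{(1)}\|^2+\lambda\|a_{(1)}\|^2=\lambda\,\zeta_{(2)}^\top R_{(1)}\zeta_{(2)} .$$
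The same holds with the parts exchanged. By independence and Lemma 4.1,
$$\mathcal E\le\frac{2\lambda}\tau\big(\mathbb E\|\zeta_{(1)}\|^2+\mathbb E\|\zeta_{(2)}\|^2\big)\le\frac{2\lambda N}\tau\|g\|_\mu^2 .$$
Maximizing in (4.3) now yields $D\preceq(1+2/\tau)I$.

The two choices give $D\preceq(1+1/\Lambda)I$. Set $M=D^{-1}$. Then $G\Phi^*=\Phi^*M(\Phi\Phi^*+\omega D)=\Phi^*MW^{-1}$, which is the claimed identity. ∎

**Lemma 4.3.** *Let $|z|=1$ and $A_z=I-\gamma zP$. Every complex-valued $e$ satisfies*
$$\operatorname{Re}\langle e,A_ze\rangle_\mu\ge\sigma\|e\|_\mu\|A_ze\|_\mu,\qquad \operatorname{Re}\langle e,MA_ze\rangle_\mu\ge\Delta\operatorname{Re}\langle e,A_ze\rangle_\mu . \tag{4.4}$$
*If $\Delta>0$ or $N\omega\ge\Lambda_\gamma$, the instance is stable.*

*Proof.* Expanding $\|e-A_ze\|_\mu^2\le\gamma^2\|e\|_\mu^2$ gives
$$2\operatorname{Re}\langle e,A_ze\rangle_\mu\ge\sigma^2\|e\|_\mu^2+\|A_ze\|_\mu^2,$$
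which implies the first inequality. Put $m_+=\frac{2\Lambda+1}{2\Lambda+2}$ and $m_-=\frac1{2\Lambda+2}$. By Lemma 4.2, $\|M-m_+I\|\le m_-$. Hence
$$\operatorname{Re}\langle e,MA_ze\rangle_\mu\ge m_+\operatorname{Re}\langle e,A_ze\rangle_\mu-\|(M-m_+I)e\|_\mu\|A_ze\|_\mu\ge\Big(m_+-\frac{m_-}\sigma\Big)\operatorname{Re}\langle e,A_ze\rangle_\mu .$$
The last coefficient equals $\Delta$.

We claim that the left side is strictly positive when $e=\Phi u\ne0$. This is clear if $\Delta>0$. The only remaining case is $\Lambda=\lambda=\Lambda_\gamma$. If the left side vanishes in that case, then $\|(M-m_+I)e\|_\mu=m_-\|e\|_\mu$. So $e$ is an orthogonal sum $e_1+e_2$ with $Me_1=e_1$ and $M^{-1}e_2=(1+1/\lambda)e_2$. By (4.2), $\Phi^*e_2=0$, and thus $\|e_2\|_\mu^2=\langle e,e_2\rangle_\mu=0$. Then $Me=e$, and the left side equals $\operatorname{Re}\langle e,A_ze\rangle_\mu>0$. This contradiction proves the claim.

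Since $z$ is arbitrary, the claim gives $\gamma|\langle e,MPe\rangle_\mu|<\langle e,Me\rangle_\mu$. By (4.1) and Lemma 4.2, $G(I-\bar B)=\omega I+\gamma\Phi^*MP\Phi$. An eigenvalue of $I-\bar B$ with eigenvector $u$ therefore has modulus
$$\frac{\big|\omega\|u\|^2+\gamma\langle e,MPe\rangle_\mu\big|}{\omega\|u\|^2+\langle e,Me\rangle_\mu}<1 .\qquad∎$$

For the examples we specify the Gram matrix $\kappa(x,x')=\phi(x)^\top\phi(x')$. Any positive definite $\kappa$ with diagonal at most one comes from an invertible $\Phi$ satisfying Assumption 1: take the rows of $\kappa^{1/2}$.

**Lemma 4.4.** *Let $0<\rho_0<\rho_1\le1$ satisfy*
$$\frac{\rho_1-\rho_0}{2\lambda+\rho_0+\rho_1}>\sigma, \tag{4.5}$$
*and put $\alpha_c=\sqrt{\lambda+\rho_c}$ for $c\in\{0,1\}$. On $\mathcal X=\{0,1\}\times\{1,\dots,n\}$, let $\kappa$ have diagonal entry $\rho_c$ at $(c,j)$, and entry $\epsilon C^\epsilon_{cc'}$ between distinct states $(c,j)$ and $(c',j')$. Suppose that $C^\epsilon$ does not depend on $n$, that $C^\epsilon\to\alpha\alpha^\top$ as $\epsilon\to0$, and that $\kappa\succ0$ for all $n$ and all small $\epsilon$.*

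*Then, for suitable $\epsilon$ and $n$, some symmetric $P$ with positive entries makes the instance with $r=0$ divergent.*

*Proof.* Call $c$ the class of $(c,j)$. With probability $1-p$ the chain moves to a uniform state of the other class. With probability $p$ it moves to a uniform state of $\mathcal X$.

The matrix $\bar B$ is similar to $\mathcal B=\Phi\Phi^*WA$, and
$$(\mathcal Bf)(x)=\mathbb E\big[\kappa(x,\cdot)_S^\top(XX^\top+\lambda I)^{-1}(Af)_S\big].$$
Let $\mathcal V$ be the two-dimensional space of functions that are constant on each class. The operators $\Phi\Phi^*$, $W$ and $A$ commute with permutations within classes, so they preserve $\mathcal V$ and $\mathcal V^\perp$.

On $\mathcal V^\perp$ we have $A=I$. There $\mathcal B$ is a product of two positive definite operators, so it is diagonalizable with positive eigenvalues.

Now let $f\in\mathcal V$. The integrand above is bounded uniformly in $n$. As $n\to\infty$, the states $x,x_1,\dots,x_N$ are distinct with probability tending to one. On that event $XX^\top$ is within $O(\epsilon)$ of its diagonal. In the basis of class indicators we obtain
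$$\lim_{\epsilon\to0}\lim_{n\to\infty}\epsilon^{-1}\mathcal B|_{\mathcal V}=\frac N2\,\alpha\alpha^\top\operatorname{diag}(\alpha_0^{-2},\alpha_1^{-2})\,A|_{\mathcal V}.$$
This matrix has rank one. At $p=0$ its trace is
$$\frac N2\Big(2-\gamma\,\frac{\alpha_0^2+\alpha_1^2}{\alpha_0\alpha_1}\Big).$$
Condition (4.5) is equivalent to $2\alpha_0\alpha_1/(\alpha_0^2+\alpha_1^2)<\gamma$, so the trace is negative. It stays negative for small $p>0$. For small $\epsilon$ and then large $n$, the matrix $\mathcal B|_{\mathcal V}$ thus has two distinct real eigenvalues, at least one of them negative. ∎

*Proof of Theorem 3.1.* Stability follows from Lemma 4.3. If $\lambda<\Lambda_\gamma$, then $1/(2\lambda+1)>\sigma$. So (4.5) holds with $\rho_1=1$ and small $\rho_0$. Take $C^\epsilon=\alpha\alpha^\top$. For small $\epsilon$, the matrix $\kappa$ is a positive diagonal matrix plus a positive semidefinite matrix of rank one. Lemma 4.4 applies. ∎

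*Remark.* Changing the preconditioner to another function of $\hat H$ does not remove the obstruction. For the direction $\psi(\hat H)\hat g$, with $\psi$ positive and continuous, the same construction works with $\alpha_c=\psi(\rho_c/N)^{-1/2}$. It gives a mean matrix with a negative eigenvalue whenever $\max\psi/\min\psi$ on $[0,1/N]$ exceeds $(1+\sigma)/(1-\sigma)$.

### 4.2 Proof of Theorem 3.2

Write $h=\lambda_0+\omega$, $\Gamma=(1-\gamma)^{-1/2}$ and $L=\log(h/\omega)$, so that $\mathcal N=(\Gamma+L)/h$. We give one example for each term. Both have $r=0$.

**Lemma 4.5.** *If $\lambda_0\le1/4$ and $16N\omega<\gamma^2(1-\lambda_0)^{2N}$, there is a divergent $\lambda_0$-instance with three states and one feature.*

*Proof.* State 1 moves to state 2, and state 2 moves to state 3. State 3 moves to state 1 with probability $\lambda_0/(1-2\lambda_0)$ and otherwise stays. Then $\mu=(\lambda_0,\lambda_0,1-2\lambda_0)$. Let $\phi=(\epsilon,1,0)$ with $\epsilon=\sqrt\lambda<\gamma/4$, so that $\Sigma\ge\lambda_0$.

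If $N_j$ counts state $j$ among $x_1,\dots,x_N$, then
$$B=\frac{N_2-N_1\epsilon(\gamma-\epsilon)}{N_2+(1+N_1)\epsilon^2}.$$
Put $q=(1-\lambda_0)^N$. With probability $1-q$ we have $N_2\ge1$, and then $B\le1$. The event $\{N_2=0,\ N_1\ge1\}$ has probability $q-(1-2\lambda_0)^N\ge q(1-q)$, and on it $B\le-\gamma/(4\epsilon)$. Otherwise $B=0$. Hence
$$\bar B\le(1-q)\Big(1-\frac{\gamma q}{4\epsilon}\Big)<0 .\qquad∎$$

**Lemma 4.6.** *If $h\le1/4$, $N\ge2$ and $114(1+6Nh)\le\Gamma$, there is a divergent $\lambda_0$-instance.*

*Proof.* Let $n=\lfloor1/(4h)\rfloor\ge1/(8h)$. The states are $0$ and $(j,\pm)$ for $1\le j\le n$. State $0$ moves to a uniform state $(j,\pm)$, and these states return to $0$. We remove the periodicity at the end. Put
$$\eta=\frac1{9(1+6Nh)},\qquad t=\frac\eta{20},\qquad \alpha=1-t .$$
With the standard basis $\mathbf e_0,\dots,\mathbf e_n$, set
$$\phi(0)=\alpha\mathbf e_0/\sqrt2,\qquad \phi(j,\pm)=(\mathbf e_0\pm\mathbf e_j)/\sqrt2 .$$
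Then $\Sigma=\operatorname{diag}\big(\frac{1+\alpha^2}4,\frac1{4n},\dots,\frac1{4n}\big)\succeq\lambda_0I$. Exchanging $(j,+)$ and $(j,-)$ shows that $\bar B$ commutes with the reflection of coordinate $j$. So $\bar B$ is diagonal, and it suffices to prove $\bar B_{00}<0$.

Let $N_0$ count state $0$ in the batch. Let $N_j$ count the states $(j,\pm)$, and let $s_j$ be the sum of their signs. Put
$$\ell=\sum_{j\ge1}\frac{s_j^2}{N_j+2\lambda},\qquad N'=N-N_0-\ell\ge0 .$$
Eliminating coordinates $1,\dots,n$ from the normal equations gives
$$B_{00}=\frac{N_0\alpha(\alpha-\gamma)+N'(1-\gamma\alpha)}{2\lambda+\alpha^2N_0+N'}=\frac{t(N'-N_0)+t^2N_0+\alpha(1-\gamma)(N_0+N')}{2\lambda+\alpha^2N_0+N'} .$$
The denominator lies between $\alpha^2Z$ and $Z$, where $Z=2\lambda+N_0+N'$. Also $\alpha^{-2}\le\min\{4,1+6t\}$. With $Y=(N'-N_0)/Z\in[-1,1]$, it follows that
$$B_{00}\le tY+10t^2+4(1-\gamma). \tag{4.6}$$
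Next,
$$Y=1-\frac{2\lambda+2N_0}{2\lambda+N-\ell}\le\frac{N-2N_0}{2\lambda+N}-\frac{2N_0\ell}{(2\lambda+N)^2}.$$
The first term on the right has mean zero. Given the counts, $s_j^2$ has mean $N_j$. Summing over ordered pairs of samples and using Jensen's inequality,
$$\mathbb E[N_0\ell]=\frac{N(N-1)}4\,\mathbb E\frac1{1+2\lambda+\operatorname{Bin}(N-2,\frac1{2n})}\ge\frac{N^2}{8(1+6Nh)} .$$
Since $2\lambda+N\le3N/2$, we get $\mathbb EY\le-\eta$. By (4.6),
$$\bar B_{00}\le-\eta^2/40+4(1-\gamma).$$
The hypothesis gives $\eta^2\ge(114/9)^2(1-\gamma)>160(1-\gamma)$, so $\bar B_{00}<0$.

Finally, let the chain restart from $\mu$ with a small probability. This makes it aperiodic and preserves $\mu$, the symmetries and the strict inequality. ∎

*Proof of Theorem 3.2.* (a) Suppose $Nh\ge6(\Gamma+L)$. If $N\ge2$, then $\lfloor N/2\rfloor\ge N/3$, and (3.1) gives
$$\tau+\log\tau\ge Nh/3+\log(Nh)-L\ge2\Gamma+\log(2\Gamma).$$
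So $\Lambda\ge\Gamma$. If $N=1$, then $\Lambda\ge\omega\ge6\Gamma-1\ge\Gamma$. Since $\Lambda_\gamma\le(\Gamma-1)/2$, both cases give $\Delta\ge1/2$. Apply Lemma 4.3.

(b) Take $c_0=1/13000$ and put $y=Nh$, so that $13000y\le\Gamma+L$. We have $N\omega=ye^{-L}$ and $(1-\lambda_0)^{2N}\ge e^{-3y}$. Thus Lemma 4.5 applies whenever $64ye^{3y}<e^L$. This holds if $y\le1/100$ or $67y\le L$.

Otherwise $y>1/100$, which forces $N\ge2$, and $\Gamma>12933y$. Then $114(1+6y)<114\cdot106\,y<\Gamma$, and Lemma 4.6 applies.

(c) If $N\le(1-\eta)N_\omega$, then $(1-\lambda_0)^{2N}\ge\omega^{1-\eta}$. So Lemma 4.5 applies for small $\omega$.

Let $N\ge(1+\eta)N_\omega$. The matrix Chernoff inequality [17, Theorem 5.1] gives
$$\mathbb P\big(\lambda_{\min}(\hat H)\le t\big)\le d\,e^{-N\,\mathrm{kl}(t\|\lambda_0)}\qquad(0<t<\lambda_0),$$
where $\mathrm{kl}$ is the binary relative entropy. As $t\to0$, $\mathrm{kl}(t\|\lambda_0)\to\log\frac1{1-\lambda_0}$. Since $d\le1/\lambda_0$, we can fix $t=t(\eta,\lambda_0)$ for which this probability is $o(\sqrt\omega)$.

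Put $B_\infty=\Sigma^{-1}\Phi^*A\Phi$, which has norm at most $2/\lambda_0$. By (2.2), the exceptional event contributes $o(1)$ to $\mathbb E\|B-B_\infty\|$. On its complement we use
$$B-B_\infty=(\hat H+\omega I)^{-1}\Big(\tfrac1NX^\top(X-\gamma X'-XB_\infty)-\omega B_\infty\Big).$$
The first matrix in the large parentheses is an average of $N$ independent centered matrices, each of Frobenius norm at most $4/\lambda_0$. So the complement contributes at most $(4N^{-1/2}+2\omega)/(t\lambda_0)=o(1)$.

Thus $\|\bar B-B_\infty\|\to0$ as $\omega\to0$, uniformly over these $N$ and all $\lambda_0$-instances. Since $\Phi(I-B_\infty)=\gamma\Pi_\mu P\Phi$, the matrix $I-B_\infty$ is a $\gamma$-contraction for the norm $\|\Phi u\|_\mu$. This norm is within a factor $\lambda_0^{-1/2}$ of the Euclidean norm, and stability follows. ∎

### 4.3 Proof of Theorem 3.3

Put $e=\Phi\bar\theta-Q^\pi$. By (4.1) and Lemma 4.2, $\Phi^*MAe=0$. So (4.4) gives
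$$\Delta\sigma\|e\|_\mu\|Ae\|_\mu\le\langle e,MAe\rangle_\mu=\langle\Pi_\mu Q^\pi-Q^\pi,MAe\rangle_\mu\le\|\Pi_\mu Q^\pi-Q^\pi\|_\mu\|Ae\|_\mu .$$
This proves the first claim.

Let $u=\theta^k-\bar\theta$, $V_k=u^\top Gu$ and $C_\omega=1+1/\omega$. Conditionally on $\theta^k$, (4.4) gives
$$u^\top G\,\mathbb E\hat d=\langle\Phi u,MA\Phi u\rangle_\mu\ge\Delta(1-\gamma)\|\Phi u\|_\mu^2 .$$
One TD error has second moment at most $2v^2+8\|\Phi u\|_\mu^2$. By (2.2) and $G\preceq(1+\omega)I$,
$$\mathbb E\,\hat d^\top G\hat d\le C_\omega\big(v^2/2+2\|\Phi u\|_\mu^2\big).$$
The steps satisfy $\beta_k\le\Delta(1-\gamma)/(2C_\omega)$, and $G\preceq(1+\omega/\lambda_0)\Sigma$. Hence
$$\mathbb EV_{k+1}\le(1-\varrho\beta_k)\,\mathbb EV_k+\beta_k^2C_\omega v^2/2 .$$
Let $C=\max\{k_0V_0,\,2C_\omega v^2/\varrho^2\}$ and $n=k+k_0$. If $\mathbb EV_k\le C/n$, then $\mathbb EV_{k+1}\le C(n-1)/n^2\le C/(n+1)$. By induction, $\mathbb EV_K\le C/(K+k_0)$. The bound follows from $\Sigma\preceq(1+1/\Lambda)G$. ∎

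### 4.4 Proof of Theorem 3.4

The neural tangent kernel of the network is
$$\kappa(x,x')=\varphi(x)^\top\varphi(x')\,\mathbb P\big(w^\top\varphi(x)>0,\ w^\top\varphi(x')>0\big),\qquad w\sim N(0,I).$$
Its diagonal entries are $\|\varphi(x)\|^2/2\le1/2$. It is positive definite when no two inputs are parallel [18, Theorem 3.1]. The next lemma is the usual linearization argument, as in [1, 18].

**Lemma 4.7.** *For fixed $k$, as $m\to\infty$, $Q(\theta^k)$ converges in distribution to the $k$-th function iterate of linear GNTD with Gram matrix $\kappa$. The initial function of the limit is a nondegenerate Gaussian vector, independent of the batches.*

*Proof.* The vector $Q(\theta^0)$ has a Gaussian limit by the central limit theorem. The functions $w\mapsto\max\{0,w^\top\varphi(x)\}$ have kinks on distinct hyperplanes. They are therefore linearly independent, and the limit is nondegenerate. The Gram matrix of the initial gradients tends to $\kappa$ by the law of large numbers.

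Each $Q(x;\cdot)$ is 1-Lipschitz. By (2.2) and induction, $\max_{j\le k}\|\theta^j-\theta^0\|$ is bounded in probability, uniformly in $m$.

If $\|\theta-\theta^0\|\le R$, at most $R^2\sqrt m$ neurons have moved by more than $m^{-1/4}$. Any other neuron can change its activation at $x$ only if $|\varphi(x)^\top\theta_l^0|\le m^{-1/4}$. So the fraction of changed activations tends to zero in probability, uniformly on this ball. Its square root bounds the change in each gradient, and $R$ times its square root bounds the linearization error. Hence
$$Q(x;\theta^{j+1})=Q(x;\theta^j)-\beta_j\,\kappa(x,\cdot)_S^\top\big([\kappa(x_i,x_{i'})]_{i,i'}+\lambda I\big)^{-1}\delta+o_{\mathbb P}(1).$$
Induction on $j$ completes the proof. ∎

*Proof of Theorem 3.4.* The limiting features have squared norm at most $1/2$ and represent every function. Multiplying them by $\sqrt2$ and doubling $\omega$ leaves the function iterates unchanged. If $2N\omega\ge\Lambda_\gamma$, Theorem 3.1 and Proposition 2.2(a) show that the limiting iterates converge almost surely to $Q^\pi$.

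If $2N\omega<\Lambda_\gamma$, then (4.5) holds with $\rho_1=1/2$ and small $\rho_0$. Take orthonormal vectors $\mathbf e_0,\mathbf e_{c,j}$ and the inputs
$$\varphi(c,j)=2\sqrt\epsilon\,\alpha_c\,\mathbf e_0+\sqrt{2\rho_c-4\epsilon\alpha_c^2}\;\mathbf e_{c,j}.$$
For small $\epsilon$ they satisfy Assumption 2, and $\kappa$ has diagonal entries $\rho_c$. Distinct inputs have inner product $4\epsilon\alpha_c\alpha_{c'}$ and become orthogonal as $\epsilon\to0$. So the off-diagonal entries of $\kappa$ are $\epsilon(\alpha_c\alpha_{c'}+o(1))$ and do not depend on $n$. By Lemma 4.4 and Proposition 2.2(b), the limiting iterates diverge almost surely from their Gaussian start.

Both assertions now follow from Lemma 4.7 and the portmanteau theorem. ∎

### 4.5 Proof of Corollary 3.5

Let $J_\theta$ be the Jacobian of $Q$, and let $W_\theta$ be the operator $W$ for the features $\nabla Q(x;\theta)$. As in (4.1),
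$$\mathbb E\hat d(\theta)=J_\theta^*W_\theta A\,(Q(\theta)-Q^\pi).$$
The factor $J_\theta^*W_\theta$ is continuous, and the last factor vanishes at $\theta^*$. So $\mathbb E\hat d$ is differentiable at $\theta^*$, with derivative equal to the matrix $\bar B$ of the tangent features.

Divide these features by $L_1$, and divide $\omega$ and $\lambda_0$ by $L_1^2$. Theorem 3.1 or Theorem 3.2(a) shows that $I-\beta\bar B$ has spectral radius below one. It is thus a strict contraction in some norm, which gives local attraction. ∎

## Appendix A. Proof of Proposition 2.2

**Part (a).** The map $\mathbb E\hat d$ is affine with invertible linear part $\bar B$, so it has a unique zero. In the realizable case, (4.1) identifies that zero. For $\beta\in(0,1]$, the matrix $I-\beta\bar B=(1-\beta)I+\beta(I-\bar B)$ has spectral radius below one. This gives convergence of the mean.

For admissible steps, choose $G_0\succ0$ with $G_0\bar B+\bar B^\top G_0=I$. Put $u_k=\theta^k-\bar\theta$ and $V_k=u_k^\top G_0u_k$. By (2.2),
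$$\mathbb E[V_{k+1}\mid\theta^0,\dots,\theta^k]\le(1+C\beta_k^2)V_k-\beta_k\|u_k\|^2+C\beta_k^2 .$$
By the Robbins–Siegmund theorem [19], almost surely $V_k$ converges and $\sum\beta_k\|u_k\|^2<\infty$. Since $\sum\beta_k=\infty$, the limit is zero.

**Part (b).** Here $\theta^{k+1}=(I-\beta_kB_k)\theta^k$, where the $B_k$ are i.i.d. and take finitely many values. Let $-b<0$ be the least eigenvalue of $\bar B$, and let $E$ be its spectral projection. Below, $c$ and $C$ are positive constants that depend on the instance.

Assertion 1 follows from $E\,\mathbb E\theta^k=(1+\beta b)^kE\theta^0$.

For the other two, pass to the quotient by the largest subspace of $\ker E$ that is invariant under every value of $B$. Growth in the quotient implies growth of $\theta^k$. On the quotient, $\bar B$ is still diagonalizable with least eigenvalue $-b$. We use coordinates in which it is diagonal.

*Assertion 3.* Let $Z_{j,k}$ be the product of the matrices $(I-\beta_iB_i)/(1+\beta_ib)$ over $j\le i<k$, with later factors on the left. We have
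$$\mathbb E\|(I-\beta B)z\|^2\le(1+\beta b)^2(1+C\beta^2)\|z\|^2,$$
so $Z_{j,k}$ is bounded in $L^2$. Thus $EZ_{j,k}$ is an $L^2$-bounded martingale in $k$. Its limit $F_j$ satisfies $\mathbb E\|F_j-E\|_F^2=O(\sum_{i\ge j}\beta_i^2)$.

Now $F_0=F_jZ_{0,j}$, and $Z_{0,j}$ is invertible by (2.2). Hence $\mathbb P(F_0=0)=\mathbb P(F_j=0)\to0$ as $j\to\infty$. By Fubini's theorem, for almost every $\theta^0$ we have $F_0\theta^0\ne0$ almost surely. Since $\prod_i(1+\beta_ib)=\infty$, the iterates diverge.

*Assertion 2.* Let $\mathcal C=\{z:\|Ez\|\ge\|z\|/2\}$. We show that the iterates enter this cone within a time polynomial in $1/\beta$, and then stay much longer.

The quotient has no nonzero common invariant subspace inside $\ker E$. So for every unit vector $z$, some product of at most $d$ values of $B$ sends $z$ to a vector whose $E$-component has norm at least $c$. Substitute $B=(I-(I-\beta B))/\beta$ and expand. This shows that, with probability at least $c$, the iterates reach within $d$ steps a point $z_0$ with $\|Ez_0\|\ge c\beta^d\|z_0\|$.

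Normalize $\|z_0\|=1$, and let $z_k$ be the subsequent iterates. Put $y_k=(1+\beta b)^{-k}z_k$, and let $T$ be the hitting time of $\mathcal C$. The process $Ey_k$ is a martingale. Outside $\mathcal C$, the gap between $-b$ and the other eigenvalues gives, for small $\beta$,
$$\mathbb E[\|y_{k+1}\|^2\mid y_k]\le(1-c\beta)\|y_k\|^2 .$$
Optional stopping and the Cauchy–Schwarz inequality yield
$$c\beta^d\le\mathbb E\|y_{T\wedge k}\|\le\mathbb P(T\le k)^{1/2}+(1-c\beta)^{k/2}.$$
With $k=\lceil\beta^{-2}\rceil$, we get $\mathbb P(T\le k)\ge c\beta^{2d}$. Repeating such attempts, the iterates reach $\mathcal C$ within $\beta^{-2d-3}$ steps with probability $1-o(1)$ as $\beta\to0$. This is uniform over nonzero starting points.

Fix $t$ so large that every matrix close enough to $e^{-t\bar B}$ maps $\mathcal C$ into itself and at least doubles norms there. For $j\le\lceil t/\beta\rceil$, the matrices
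$$(I-\beta\bar B)^{-j}(I-\beta B_{j-1})\cdots(I-\beta B_0)$$
form a martingale with increments $O(\beta)$. By Azuma's inequality, the product over a window of $\lceil t/\beta\rceil$ steps is close enough to $e^{-t\bar B}$, except with probability $Ce^{-c/\beta}$.

Consider a block of $K=\lceil\beta^{-2d-4}\rceil$ steps. Each step changes the log-norm by $O(\beta)$. With probability $1-o(1)$, the cone is reached within the first $\beta K$ steps and every later complete window doubles the norm. So the expected gain in log-norm over the block is at least $c\beta K$, from every nonzero starting point. The strong law for bounded martingale differences gives almost sure exponential growth. ∎
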